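\documentclass[preprint,3p,times,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathscr S}
\newcommand{\PU}{\mathscr P(U)}
\newcommand{\La}{\Lambda}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}

\begin{document}

\begin{frontmatter}

\title{Monotone iteration approach to finite-horizon continuous-time Markov decision processes with bounded rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the results of Liao and Shao on finite-horizon continuous-time Markov decision processes with delay-dependent controls. The state space is countable, the action space is compact, and the transition rates are bounded and continuous in the action. For nonnegative lower semicontinuous costs, possibly unbounded, one monotone iteration yields the value function, a time-dependent Markov policy that is optimal among all controls, and the dynamic programming principle. If the costs are also bounded and uniformly Lipschitz in time, the value function solves the Hamilton--Jacobi--Bellman (HJB) equation classically. A single test function then shows that it is the only bounded viscosity solution. The Lyapunov and finite-range assumptions of the original paper are not needed.
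\end{abstract}

\end{frontmatter}

\section{Introduction}

\noindent Continuous-time Markov decision processes (CTMDPs) model controlled queues, populations and other systems that move by jumps. If observations reach the controller late, the action depends on earlier states and the controlled process need not be Markov. One then asks whether an optimal control exists, which equation describes the optimal cost, and whether memory is of any use.

For discrete time, the reduction to Markov policies goes back to Derman and Strauch \cite{DS}. Feinberg, Mandava and Shiryaev \cite{FMS} prove a continuous-time version by matching state-action marginals, in a model where rates and costs are linear in the randomized action. Such a reduction does not by itself supply an optimal policy.

The finite-horizon problem was studied by Miller \cite{Mi}, Pliska \cite{Pl} and Yushkevich \cite{Yu}, among others, and two methods are standard. The first solves the HJB equation by contraction and then applies a verification theorem. Ghosh and Saha \cite{GS} and Bandini and Fuhrman \cite[Section 2]{BF} do this for bounded data, and Guo, Huang and Huang \cite{GHH} treat unbounded data under growth conditions. The second method passes to a discrete-time model whose actions are whole control trajectories, compactified in the Young topology; see \cite{BR,GZ}.

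Liao and Shao \cite{LS} take a third route for delay-dependent controls. They assume bounded continuous rates, a Lyapunov condition and jumps of bounded size. For nonnegative lower semicontinuous costs, they obtain an optimal control by weak compactness on path space, and the dynamic programming principle by selecting and concatenating laws. For bounded costs that are Lipschitz in time, they characterize the value function as a viscosity solution by doubling variables, and deduce from \cite{GHH} that a Markov policy is optimal.

We prove these results assuming only that the rates are bounded and continuous, with the same hypotheses on the costs. The proof has two parts.

(i) We write Dynkin's formula so that every term is nonnegative (Lemma \ref{dynkin}). In this form it needs no integrability assumption. Applied to the successive approximations of the HJB equation, it gives a single inequality, \eqref{key}, which contains both the lower bound for every control and the dynamic programming principle. A pointwise minimizer attains the bound. Thus nonnegative unbounded costs are handled by the same iteration as bounded ones. There is no contraction estimate, no topology on controls or paths, and no concatenation of laws.

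(ii) For bounded costs that are Lipschitz in time, the value function $V$ is continuously differentiable in time. The comparison principle for bounded sub- and supersolutions follows by testing with $V(t,j)\pm\e^{-t}d_j$, for suitable constants $d_j$. This needs neither doubling of variables nor a penalty at infinity.

The ingredients are classical. Adding a constant to the diagonal of the rate matrix is uniformization \cite{Je}. It is applied to this HJB equation in \cite[proof of Theorem 2.6]{BF}, which, with \cite{Pl}, is the argument closest to ours; there the costs are bounded and the controls are Markov. Iteration from zero comes from negative dynamic programming \cite{St,Sc}, and the recursion over jumps from Feller \cite{Fe}. Using a classical solution as a test function is a standard device, and Gu\'eant and Manziuk \cite[Proposition 2]{GM} give a related comparison argument for differentiable functions on a finite graph. Our contribution is the short, self-contained combination of these ideas.

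Two statements of \cite{LS} have to be interpreted. A Markov policy must be allowed to depend on time, although the proof of \cite[Theorem 4.7]{LS} writes time-independent policies. Uniqueness must be understood among bounded functions, as the proof of \cite[Theorem 4.5]{LS} assumes. The Appendix shows that each statement is false otherwise.

Section 2 sets up the problem. Section 3 constructs the optimal control. Section 4 treats the dynamic programming principle and the HJB equation.

\section{Formulation and assumptions}

\noindent Fix $T>0$, the state space $\St=\{1,2,\dots\}$ and a nonempty compact set $U\subset\R^k$. The set $\PU$ of probability measures on $U$, with the weak topology, is compact and metrizable. For $\mu\in\PU$, let $(q_{ij}(\mu))$ be a conservative rate matrix, and put $q_i(\mu)=-q_{ii}(\mu)=\sum_{j\ne i}q_{ij}(\mu)$. Linearity in $\mu$ is not assumed. Throughout, the costs
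\[
f:[0,T]\times\St\times\PU\to[0,\infty),\qquad g:\St\to[0,\infty)
\]
are lower semicontinuous (l.s.c.).

\begin{definition}
An \emph{admissible control} $\alpha$ starting at $(s,i)$ consists of a filtered probability space satisfying the usual conditions, an adapted c\`adl\`ag $\St$-valued process $(\La_t)_{t\in[s,T]}$ with $\La_s=i$, and a progressively measurable $\PU$-valued process $(\mu_t)$, such that
\begin{equation}\label{mart}
N^j_t=\one_{\{\La_t=j\}}-\int_s^t q_{\La_rj}(\mu_r)\dd r
\quad\text{is a martingale for every }j\in\St .
\end{equation}
Fix $r_0>0$ and an integer $m\ge0$. The control is \emph{delay-dependent} if, for some measurable $h$,
\[
\mu_t=h\big(t,\La_t,\La_{(t-r_0)\vee s},\dots,\La_{(t-mr_0)\vee s}\big)\quad\text{for almost all }t.
\]
It is \emph{Markov} if $\mu_t=h(t,\La_t)$. We write $\Pi_{s,i}$ for the class of delay-dependent controls, which includes the Markov ones.
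\end{definition}

Condition \eqref{mart} is the usual meaning of ``$\La$ jumps to $j$ at rate $q_{\La_tj}(\mu_t)$''. In \cite{LS} this is stated infinitesimally and used through Dynkin's formula; see also Remark \ref{forward}. As in the existence proof of \cite{LS}, the probability space may vary with the control. The cost and the value function are
\[
J(s,i,\alpha)=\E\Big[\int_s^Tf(t,\La_t,\mu_t)\dd t+g(\La_T)\Big],\qquad
V(s,i)=\inf_{\alpha\in\Pi_{s,i}}J(s,i,\alpha).
\]
Both may be infinite.

\medskip
\noindent\textbf{Assumptions.}
\begin{itemize}
\item[(H1)] Each $q_{ij}$ is continuous on $\PU$, and there is $M\in(0,\infty)$ with $q_i(\mu)\le M$ for all $i,\mu$.
\item[(B)] The costs $f,g$ are bounded, and $|f(t,i,\mu)-f(t',i,\mu)|\le C_0|t-t'|$ for some constant $C_0$ and all $t,t',i,\mu$.
\end{itemize}
Assumption (B) is that of \cite[Proposition 4.2]{LS}, and we need it only for the HJB equation. We never use the Lyapunov condition (H2) or the finite-range condition (H3) of \cite{LS}.

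Under (H1), the continuous functions
\[
p_{ij}(\mu)=q_{ij}(\mu)+M\one_{\{i=j\}}
\]
are nonnegative and satisfy $\sum_jp_{ij}(\mu)=M$. For Borel functions $w,c:[0,T]\times\St\to[0,\infty]$, with the convention $0\cdot\infty=0$, define
\begin{align*}
P_\mu w(t,i)&=\sum_jp_{ij}(\mu)\,w(t,j),\\
Hw(t,i)&=\inf_{\mu\in\PU}\big\{f(t,i,\mu)+P_\mu w(t,i)\big\},\\
Kc(t,i)&=\e^{-M(T-t)}g(i)+\int_t^T\e^{-M(r-t)}c(r,i)\dd r .
\end{align*}
All three operators preserve order.

\section{Existence of optimal delay-dependent controls}

\noindent The following theorem contains Theorems 3.1 and 4.7 of \cite{LS}, the latter without assumption (B).

\begin{theorem}\label{main}
Assume {\rm(H1)}. There is a Borel map $h^*:[0,T]\times\St\to\PU$ with the following property. For every $(s,i)$ there is a Markov control $\alpha^*\in\Pi_{s,i}$ with $\mu_t=h^*(t,\La_t)$ such that
\[
V(s,i)=J(s,i,\alpha^*)\le J(s,i,\alpha)\quad\text{for every admissible $\alpha$ starting at }(s,i).
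\]
Moreover, $V=KHV$.
\end{theorem}

We need two lemmas. The first is Dynkin's formula without subtraction.

\begin{lemma}\label{dynkin}
Assume {\rm(H1)}. Let $c:[0,T]\times\St\to[0,\infty]$ be Borel and let $w=Kc$. For every admissible control and all stopping times $s\le\sigma\le\tau\le T$, the following identity holds in $[0,\infty]$:
\begin{equation}\label{dyn}
\E\Big[w(\sigma,\La_\sigma)+\int_\sigma^\tau P_{\mu_t}w(t,\La_t)\dd t\Big]
=\E\Big[w(\tau,\La_\tau)+\int_\sigma^\tau c(t,\La_t)\dd t\Big].
\end{equation}
\end{lemma}

\begin{proof}
If $c$ and $g$ are replaced by $c\wedge n$ and $g\wedge n$, every term increases to its original value as $n\to\infty$. So we may assume that $c$ and $g$ are bounded. Then $w(\cdot,j)$ is Lipschitz, with derivative $Mw-c$ almost everywhere. Integration by parts in \eqref{mart} shows that
\[
w(t,j)\one_{\{\La_t=j\}}+\int_s^tc(r,j)\one_{\{\La_r=j\}}\dd r-\int_s^tp_{\La_rj}(\mu_r)w(r,j)\dd r
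\]
equals $w(s,j)\one_{\{i=j\}}+\int_s^tw(r,j)\dd N^j_r$. It is therefore a bounded martingale, and has the same expectation at $\sigma$ and at $\tau$. Move the negative terms to the other side and sum over $j$.
\end{proof}

The second lemma is standard (cf.\ \cite[Proposition 7.33]{BS} and \cite{Sc}). We include a proof.

\begin{lemma}\label{select}
Let $X$ be a metric space and $A$ a nonempty compact metric space. Let $F,F_n:X\times A\to[0,\infty]$ be l.s.c.
\begin{itemize}
\item[(a)] The function $\min_AF(x,\cdot)$ is l.s.c.\ in $x$, and the minimum is attained at a point $h(x)$ with $h$ Borel.
\item[(b)] If $F_n\uparrow F$, then $\min_AF_n(x,\cdot)\uparrow\min_AF(x,\cdot)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For nonempty compact $A'\subset A$, the set $\{x:\min_{A'}F(x,\cdot)\le a\}$ is the projection of a closed set along a compact factor, so it is closed. Every nonempty compact metric space is a continuous image of the Cantor set $C\subset[0,1]$ \cite[Theorem 4.18]{Ke}; let $\pi:C\to A$ be such a surjection. Let $y(x)$ be the least point of $C$ that minimizes $F(x,\pi(\cdot))$. For $b\ge0$, the set $\{y\le b\}$ is where the minima over $\pi(C\cap[0,b])$ and over $A$ agree, so it is Borel. Take $h=\pi\circ y$.

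(b) Let $a=\sup_n\min_AF_n(x,\cdot)$. The sets $\{F_n(x,\cdot)\le a\}$ are nonempty, compact and decreasing, and $F(x,\cdot)\le a$ at a common point. The reverse inequality is clear.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1: the iteration.} Put
\[
v_0=0,\qquad v_{n+1}=KHv_n .
\]
If $w\ge0$ is l.s.c., then $f+P_\mu w$ is l.s.c.\ in $(t,i,\mu)$, being a sum of nonnegative l.s.c.\ functions. Hence $Hw$ is l.s.c.\ by Lemma \ref{select}(a), and $KHw$ is l.s.c.\ by Fatou's lemma. Since $K$ and $H$ preserve order, the $v_n$ increase to an l.s.c.\ function $v$ with values in $[0,\infty]$. By Lemma \ref{select}(b), $Hv_n\uparrow Hv$. Monotone convergence and Lemma \ref{select}(a) now give a Borel map $h^*$ such that
\begin{equation}\label{fix}
v=KHv=K\big(f^*+P_{h^*}v\big).
\end{equation}
Here $f^*(t,i)=f(t,i,h^*(t,i))$, and $P_{h^*}$ is evaluated at $(t,i)$ with $\mu=h^*(t,i)$. In particular, $v(T,\cdot)=g$.

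\medskip
\textbf{Step 2: no control costs less than $v$.} We claim that, for every admissible control and all stopping times $s\le\sigma\le\tau\le T$,
\begin{equation}\label{key}
\E\,v(\sigma,\La_\sigma)\le\E\Big[\int_\sigma^\tau f(t,\La_t,\mu_t)\dd t+v(\tau,\La_\tau)\Big].
\end{equation}
Call the right side $b$; we may assume $b<\infty$. Let $a_n=\E\int_\sigma^\tau P_{\mu_t}v_n(t,\La_t)\dd t$, so that $0=a_0\le a_1\le\cdots$. Apply Lemma \ref{dynkin} with $c=Hv_n$ and $w=v_{n+1}$. Since $v_{n+1}\le v$ and $Hv_n\le f+P_\mu v_n$ for every $\mu$, we get
\[
\E\,v_{n+1}(\sigma,\La_\sigma)+a_{n+1}\le b+a_n .
\]
By induction every $a_n$ is finite. As $a_{n+1}\ge a_n$, it follows that $\E\,v_{n+1}(\sigma,\La_\sigma)\le b$. Letting $n\to\infty$ proves \eqref{key}. The case $\sigma=s$, $\tau=T$ reads $v(s,i)\le J(s,i,\alpha)$.

\medskip
\textbf{Step 3: the policy $h^*$ costs at most $v$.} Let $(\tau_n,Z_n)_{n\ge1}$ be the atoms, in order of time, of a Poisson random measure on $(s,\infty)\times[0,M)$ with Lebesgue intensity. Use its augmented filtration and put $\tau_0=s$. For each $(t,l)\in[0,T]\times\St$, cut $[0,M)$ into consecutive intervals $I_j(t,l)$ of lengths $p_{lj}(h^*(t,l))$, $j\in\St$. Start $\La$ at $i$, keep it constant between the times $\tau_n$, and for $\tau_n\le T$ set
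\[
\La_{\tau_n}=j\quad\text{if }Z_n\in I_j(\tau_n,\La_{\tau_n-}).
\]
Put $\mu_t=h^*(t,\La_t)$. At $\tau_n$, the process $\one_{\{\La_t=j\}}$ changes by $\one_{I_j(\tau_n,\La_{\tau_n-})}(Z_n)-\one_{\{\La_{\tau_n-}=j\}}$. Its compensator therefore has density $p_{\La_tj}(\mu_t)-M\one_{\{\La_t=j\}}=q_{\La_tj}(\mu_t)$. So \eqref{mart} holds, and we have a Markov control $\alpha^*$.

Let
\[
J_n(s,i)=\E\Big[\int_s^{\tau_n\wedge T}f^*(t,\La_t)\dd t+g(\La_T)\one_{\{\tau_n>T\}}\Big]
\]
be the expected cost paid before $\tau_n$. The time $\tau_1$ has density $M\e^{-M(t-s)}$. Given $\tau_1=t\le T$, the construction starts afresh from $(t,j)$ with probability $p_{ij}(h^*(t,i))/M$. Hence
\[
J_0=0,\qquad J_{n+1}=K\big(f^*+P_{h^*}J_n\big).
\]
By \eqref{fix} and induction, $J_n\le v$. Since $\tau_n\to\infty$, monotone convergence gives $J(s,i,\alpha^*)\le v(s,i)$. Together with Step 2, this shows that $V=v$ and that $\alpha^*$ is optimal among all admissible controls.
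\end{proof}

\begin{remark}\label{forward}
The infinitesimal description in \cite{LS} conditions only on the present state and action. One might therefore require only that $\E N^j_t$ be constant in $t$, which is the forward equation for the law of $\La_t$. Theorem \ref{main} also holds in this larger class. Indeed, it uses \eqref{dyn} only for $\sigma=s$ and $\tau=T$, and that case follows from the product rule for $w(t,j)\,\mathbb P(\La_t=j)$.
\end{remark}

\section{Dynamic programming principle and viscosity solution}

\noindent Inequality \eqref{key} already contains the dynamic programming principle \cite[Theorem 4.1]{LS}.

\begin{theorem}
Assume {\rm(H1)}. For each $\alpha\in\Pi_{s,i}$, let $\tau=\tau(\alpha)$ be a stopping time with values in $[s,T]$; for instance, a stopping time on the canonical space evaluated along $(\La,\mu)$. Then
\[
V(s,i)=\min_{\alpha\in\Pi_{s,i}}\E\Big[\int_s^\tau f(t,\La_t,\mu_t)\dd t+V(\tau,\La_\tau)\Big].
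\]
\end{theorem}

\begin{proof}
By \eqref{key} for the pair $(s,\tau)$, each expectation is at least $V(s,i)$. By \eqref{key} for the pair $(\tau,T)$, the expectation for $\alpha^*$ is at most $J(s,i,\alpha^*)=V(s,i)$.
\end{proof}

The HJB equation is
\begin{equation}\label{hjb}
-\partial_tu-Gu=0\ \text{ on }[0,T)\times\St,\qquad u(T,\cdot)=g,
\end{equation}
where
\[
Gu(t,i)=\inf_{\mu\in\PU}\Big\{\sum_{j\ne i}q_{ij}(\mu)\big(u(t,j)-u(t,i)\big)+f(t,i,\mu)\Big\}.
\]
For bounded $u\ge0$, we have $Gu=Hu-Mu$.

\begin{proposition}\label{smooth}
Assume {\rm(H1)} and {\rm(B)}. Then $V$ is bounded, and Lipschitz in $t$ uniformly in $i$. Each $V(\cdot,i)$ belongs to $C^1([0,T])$, and $V$ satisfies \eqref{hjb} at every point.
\end{proposition}

\begin{proof}
By its definition, $0\le V\le T\|f\|_\infty+\|g\|_\infty$. Both $HV$ and $MV$ thus take values in $[0,L]$, where $L=\|f\|_\infty+M\|V\|_\infty$. Since $V=KHV$, each $V(\cdot,i)$ is absolutely continuous with derivative $MV-HV$, and so is $L$-Lipschitz. Then $HV(\cdot,i)$ is an infimum of $(C_0+ML)$-Lipschitz functions, and is continuous. The identity $V=KHV$ can now be differentiated everywhere, and gives $-\partial_tV=HV-MV=GV$.
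\end{proof}

We use the notion of viscosity solution from \cite[Definition 4.3]{LS}. The terminal condition is printed there for the test function, but is used for the solution, and we state it that way.

\begin{definition}\label{visc}
A \emph{test function} is a function $\phi$ with $\phi(\cdot,j)\in C^1([0,T))$ for all $j$. Let $u:[0,T]\times\St\to\R$ be continuous, with $u(T,\cdot)=g$. It is a \emph{viscosity subsolution} of \eqref{hjb} if
\[
(-\partial_t\phi-G\phi)(t_0,i)\le0
\]
whenever $\phi$ is a test function and $u-\phi$ attains its maximum over $[0,T)\times\St$ at $(t_0,i)$. It is a \emph{viscosity supersolution} if the opposite inequality holds at minimum points. A \emph{viscosity solution} is both.
\end{definition}

If $u$ is bounded, the differences $\phi(t_0,j)-\phi(t_0,i)$ at such a point are bounded on one side. The series in $G\phi(t_0,i)$ is then well defined in $[-\infty,\infty]$, even without a finite-range condition.

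\begin{theorem}\label{sol}
Under {\rm(H1)} and {\rm(B)}, $V$ is a viscosity solution of \eqref{hjb}.
\end{theorem}

\begin{proof}
Let $V-\phi$ have a maximum at $(t_0,i)$. Then $\partial_t\phi(t_0,i)\ge\partial_tV(t_0,i)$, also when $t_0=0$. Moreover $\phi(t_0,j)-\phi(t_0,i)\ge V(t_0,j)-V(t_0,i)$ for all $j$, so $G\phi(t_0,i)\ge GV(t_0,i)$. Hence $-\partial_t\phi-G\phi\le-\partial_tV-GV=0$ at $(t_0,i)$. At a minimum, all the inequalities are reversed.
\end{proof}

The last theorem is the comparison principle \cite[Theorem 4.5]{LS}.

\begin{theorem}\label{comp}
Assume {\rm(H1)} and {\rm(B)}. If $V_1$ is a bounded viscosity supersolution and $V_2$ is a bounded viscosity subsolution of \eqref{hjb}, then $V_2\le V\le V_1$. In particular, $\sup_{[0,T]\times\St}(V_2-V_1)=0$.
\end{theorem}

\begin{proof}
Put
\[
d_j=\max_{t\in[0,T]}\e^t(V_2-V)(t,j),\qquad d=\sup_jd_j<\infty .
\]
Suppose that $d>0$, and choose $i$ with $d_i>M(d-d_i)$. Then $d_i>0$, so the maximum defining $d_i$ is attained at some $t_0<T$. By Proposition \ref{smooth},
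\[
\phi(t,j)=V(t,j)+\e^{-t}d_j
\]
is a test function. It satisfies $V_2\le\phi$, with equality at $(t_0,i)$. At that point,
\[
-\partial_t\phi=GV+\e^{-t_0}d_i,\qquad G\phi\le GV+\e^{-t_0}M(d-d_i).
\]
Thus $-\partial_t\phi-G\phi>0$, contrary to the subsolution property. So $d\le0$, that is, $V_2\le V$.

For $V_1$, take $d_j=\max_t\e^t(V-V_1)(t,j)$ and $\phi=V-\e^{-t}d_j$. If $d>0$, the same choice of $(t_0,i)$ gives a minimum of $V_1-\phi$ at which
\[
-\partial_t\phi-G\phi\le-\e^{-t_0}\big(d_i-M(d-d_i)\big)<0 .
\]
This contradicts the supersolution property, so $V\le V_1$.
\end{proof}

Theorems \ref{sol} and \ref{comp} give \cite[Corollary 4.6]{LS}.

\begin{corollary}\label{unique}
Under {\rm(H1)} and {\rm(B)}, the value function is the unique bounded viscosity solution of \eqref{hjb}.
\end{corollary}

\section*{Appendix}

\noindent The examples below justify the two interpretations made in the Introduction. Both satisfy (H1) and (B). They also satisfy (H2) of \cite{LS}, with Lyapunov function $\Phi(i)=i$, and (H3) of \cite{LS}, with jumps of size at most one.

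\begin{example}[The optimal policy may have to depend on time]
Let $U=[0,T]$, $q_{ij}=0$, $g=0$ and $f(t,i,\mu)=\int_U|t-x|\,\mu(\mathrm dx)$. The control $\mu_t=\delta_t$ has cost zero. The state never moves, so a control of the form $\mu_t=h(\La_t)$ is constant in time. Its cost is positive whenever $s<T$.
\end{example}

\begin{example}[Uniqueness fails among unbounded functions]
Let $f=g=0$, and let $q_{i,i+1}=1$ be the only nonzero off-diagonal rates. Then $V=0$. Define
\[
u(t,1)=\e^{-1/(T-t)}\ \ (t<T),\qquad u(T,1)=0,\qquad u(t,i+1)=u(t,i)-\partial_tu(t,i).
\]
Each $u(\cdot,i)$ is smooth on $[0,T]$ and vanishes at $T$, and $u$ solves \eqref{hjb} at every point. All sums in $G$ are finite here, so the proof of Theorem \ref{sol} shows that $u$ is a viscosity solution. It differs from $V$, and by Corollary \ref{unique} it is unbounded.
\end{example}

\end{document}
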